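# MINIMAX KERNELS FOR THE FILE DRAWER PROBLEM: EXACT RISKS FOR NORMAL MIXTURES WITH BIASED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of size $n$ is drawn from $wf/\mu$, where $f$ is an arbitrary location mixture of unit variance normal densities and the known weight function $w$ is bounded away from $0$ and $\infty$ on its support. We find asymptotic minimax mean squared errors, over all estimates and with exact constants, in three cases. If $w$ vanishes exactly on $(-c,c)$, as when only significant results are published, the risks for $\mu$ and for $f$ equal $n^{-1}\exp(2c\sqrt{\log n})$ times explicit powers of $\log n$ and constants given by a geometric mean under harmonic measure. If $w$ vanishes on a half-line and $\mu$ is bounded below, we obtain the exact risk for $f(x)/\mu$ at each unobserved point. There the loss relative to $n^{-1}$ is exponential in $(\log n)^{3/4}$. If $w$ is positive everywhere and jumps at $x$, the risk for $f(x)$ is governed by the logarithmic mean of the one-sided limits of $w$.

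*Key words and phrases:* Minimax mean squared error, minimax kernel, selection biased data, publication bias, normal mixture, harmonic measure.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with density

$$g(t)=w(t)f(t)/\mu,\qquad \mu=\int wf, \tag{1.1}$$

where $w\ge0$ is known and the density $f$ is unknown. If $w$ is a probability of selection, $\mu$ is the fraction of the population that is selected. For positive $w$, Jones (1991) proposed the estimate

$$\hat f_n(x)=\frac1{nh_n\hat\nu_n}\sum_{i=1}^n\frac1{w(X_i)}K\Big(\frac{X_i-x}{h_n}\Big),\qquad \hat\nu_n=\frac1n\sum_{i=1}^n\frac1{w(X_i)}. \tag{1.2}$$

Wu and Mao (1996) found its minimax kernel and bandwidth over Hölder families, and showed that a jump of $w$ makes the best kernel asymmetric. Efromovich (2004) obtained sharp integrated risks over Sobolev families. Both papers assume that $w$ is bounded away from zero, and the bias then changes only the constant in the risk.

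The most familiar discontinuous weight violates this assumption. In the file drawer problem (Rosenthal (1979), Hedges (1992), Andrews and Kasy (2019)), $X_i$ is the $z$-score of a published study, and results with $|z|<c$ are missing or cannot be used. One wants to know how many results were lost and how they were distributed. Hölder smoothness does not identify either quantity. But a $z$-score is an effect plus standard normal noise, so that $f$ belongs to

$$\mathcal F=\{\phi*\Pi:\ \Pi\text{ a probability measure on }\mathbb R\}, \tag{1.3}$$

where $\phi$ is the standard normal density. These densities are entire functions, so the missing part is identified. The $z$-curve method (Bartoš and Schimmack (2022)) estimates $\mu$ on this basis, and Chen *et al.* (2026) prove identifiability and construct confidence intervals. We have not found even the minimax rate for this problem in the literature.

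With direct data the minimax integrated risk over $\mathcal F$ has order $\sqrt{\log n}/n$ (Kim (2014)). Exact pointwise constants for analytic densities are due to Golubev and Levit (1996) and, under random censorship, to Belitser (1998). The closest work on extrapolation is that of Ibragimov (2006), on entire densities observed in a bounded interval. Batenkov *et al.* (2019), Daskalakis *et al.* (2021) and Tai and Aragam (2023) treat, respectively, deterministic noise, smooth log-densities and finite mixtures.

This paper determines the risks exactly. For example, let $w$ be the indicator of $\{|t|\ge c\}$. Then $\nu=1/\mu$ is the number of studies carried out per study published, and

$$\inf_{\hat\nu}\sup_{f\in\mathcal F}\mathbb E(\hat\nu-\nu)^2\sim\frac{\exp(2c\sqrt{\log n})}{4\pi c\,n\sqrt{\log n}}\,\exp\Big\{-\inf_{f\in\mathcal F}\int\omega\log\frac\omega g\Big\}, \tag{1.4}$$

where $\omega(t)=c/(\pi|t|\sqrt{t^2-c^2})$ is a probability density on $\{|t|>c\}$.

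The results have four notable features. First, the lower bounds hold for all estimates, and estimates built from kernels attain them. Second, under two-sided truncation the size of the file drawer can be estimated with risk $n^{-1+o(1)}$ without any restriction on the effects, but the loss relative to $n^{-1}$ exceeds every power of $\log n$. Third, the error in the normalizing constant, which is negligible in Wu and Mao (1996), now dominates the risk for $f(x)$ at every $x\neq0$, including observed points. Fourth, one-sided truncation is harder: $\mu$ cannot be estimated uniformly consistently, and for $f(x)/\mu$ the exponent $\sqrt{\log n}$ becomes $(\log n)^{3/4}$.

The proofs combine several classical ideas. The kernels are Carleman formulas (see Aizenberg (1993)), and they are paired with one-dimensional subfamilies as in Donoho and Liu (1991). The separation of an exponential factor from a Szegő extremal problem follows the pattern of Widom (1969). The factor $e^{2cT}/(4\sqrt{\pi cT})$ in our integrated risk is the one found by Fuchs (1964) for band-limited functions.

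Section 2 contains the assumptions and two analytic lemmas. Section 3 gives the estimates and the minimax risks, and Section 4 compares kernels. All proofs are in Section 5.

## 2. Preliminary results

**ASSUMPTION A.** The function $w$ is known and measurable, vanishes off a set $E$, and satisfies $0<m\le w\le M<\infty$ on $E$. The set $E$ is one of

$$\text{(I) } \{|t|\ge c\},\ c>0;\qquad\text{(II) } [c,\infty);\qquad\text{(III) } \mathbb R .$$

**ASSUMPTION B.** The family $\mathcal F_0\subset\mathcal F$ is nonempty, convex and relatively open in $L_1$ distance, and $B=\sup_{\mathcal F_0}1/\mu<\infty$.

In Cases I and III we may take $\mathcal F_0=\mathcal F$, because $\mu$ is automatically bounded below. In Case II we may take any nonempty family $\{f\in\mathcal F:\mu>\mu_*\}$ with $\mu_*>0$. Small balls are allowed in every case. For a target $\theta=\theta(f)$ define

$$\rho_n(\theta)=\inf_{\hat\theta}\sup_{f\in\mathcal F_0}\mathbb E\|\hat\theta-\theta\|^2,$$

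where the infimum is over all estimates. The norm is the absolute value, or the $L_2(\mathbb R)$ norm when the target is the whole density.

Write $\nu=1/\mu$ and $q=f/\mu$, so that $g=wq$ and $\nu=\int q$. Throughout, $y$ is the imaginary part of $z$, and $C$ denotes constants that do not depend on $n$ or on the parameter $T$ below. For $f\in\mathcal F_0$ and real $t$,

$$M^{-1}\le\nu\le B,\qquad |q(z)|\le Be^{y^2/2},\qquad |q'(t)|\le B. \tag{2.1}$$

Call $f=\phi*\Pi$ *heavy* if $\Pi(d\theta)\ge\epsilon(1+\theta^2)^{-1}d\theta$ for some $\epsilon>0$. In that case $1/q(t)\le C(1+t^2)$. Since $\mathcal F_0$ is open, it contains a heavy density $f_*$. For $f\in\mathcal F_0$ and $0<\epsilon<1$, the density $f_\epsilon=(1-\epsilon)f+\epsilon f_*$ is heavy and belongs to $\mathcal F_0$. Uniformly in $f$,

$$q_\epsilon\ge(1-C\epsilon)q,\qquad |\mu_\epsilon-\mu|+\|f_\epsilon-f\|_\infty\le C\epsilon. \tag{2.2}$$

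For the rest of this section consider Case I or II. Fix a real $x\notin E$, let $\Omega=\mathbb C\setminus E$, and put

$$\lambda=\frac c{2(c^2-x^2)},\ \ \kappa=\frac{2x}c\quad\text{(Case I)},\qquad \lambda=\frac1{4(c-x)},\ \ \kappa=2\quad\text{(Case II)}.$$

The Joukowski relation $1/(z-x)=\lambda(u+u^{-1}+\kappa)$ defines a conformal map $u(z)$ of $\Omega$ onto the unit disc, with $u(x)=0$. Its two boundary values at the point

$$t_\psi=x+\frac1{\lambda(2\cos\psi+\kappa)}\in E,\qquad 0<\psi<\pi,$$

are $e^{\pm i\psi}$. The constants in our theorems involve the geometric mean

$$S_x=S_x(q)=\exp\Big\{\frac1\pi\int_0^\pi\log\frac{q(t_\psi)}{w(t_\psi)}\,d\psi\Big\}. \tag{2.3}$$

The average here is taken under the harmonic measure of $E$ seen from $x$. We have $0\le S_x\le B/m$, and $S_x>0$ if $f$ is heavy.

Let $b(u)=1+\kappa u+u^2=u/(\lambda(z-x))$, a polynomial whose zeros lie on the unit circle. Let $\mathcal D$ be the set of polynomials $D=b^8P$, where $P$ has real coefficients and $P(0)=1$. We abbreviate $D(u(z))$ to $D(z)$, so that $D(x)=1$ and $|D(z)|\le C(1+|z|)^{-8}$. A subscript $+$ denotes the boundary value on $E$ from above. Define

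$$V(D,q)=\frac1{2\pi^2}\int_E\frac{|D_+|^2\,q}{(t-x)^2\,w}\,dt,\qquad I(D,q)=2\int_E|D_+|^2\frac wq\,dt .$$

These will be the variance of a kernel and the Fisher information of a subfamily.

**LEMMA 2.1.** *For every bounded measurable $q\ge0$, $\inf_{\mathcal D}V(D,q)=\lambda S_x/(2\pi)$. If also $1/q\le C(1+t^2)$, then $\inf_{\mathcal D}I(D,q)=2\pi/(\lambda S_x)$.*

The next lemma provides the exponential factor of the kernels. Put

$$\eta_T(y)=\tfrac12(T^2+y^2)-\tfrac12\max(|y|-T,0)^2,$$

which equals $T|y|$ when $|y|\ge T$. With $d=c-x$, let

$$A(T)=\begin{cases}T\sqrt{c^2-x^2}&\text{in Case I},\\[4pt] \sqrt{\dfrac{8d}{3\pi}}\,\Big(T^{3/2}-\dfrac{3\pi d}{20}\,T^{1/2}\Big)&\text{in Case II}.\end{cases} \tag{2.4}$$

**LEMMA 2.2.** *For all large $T$ there is a domain $\Omega_T\subset\Omega\cap\{|y|<T\}$ that contains $\Omega\cap\{|z|\le T/4\}$ and is bounded by $E$ and a smooth contour $\Gamma_T$. There is an analytic function $\Lambda_T$ on $\Omega_T$, continuous up to $\Gamma_T$ and to each side of $E$. There is a continuous subharmonic function $U_T$ on $\mathbb C$ that equals $\operatorname{Re}\Lambda_T$ on $\Omega_T$. They satisfy $\Lambda_T(\bar z)=\overline{\Lambda_T(z)}$, $U_T(\bar z)=U_T(z)$, and the following.*

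(a) *$U_T=0$ on $E$, $0\le U_T\le\eta_T(y)+C$ on $\mathbb C$, and $U_T\ge(T^2+y^2)/2$ on $\Gamma_T$. Also $\int_{\Gamma_T}|z|^{-2}|dz|\le C/T$.*

(b) *$U_T$ changes by at most $C$ over distances up to $T^{-3}$, and $U_T\ge T/C$ on a fixed disc centered at $x$.*

(c) *$\int_E\exp(\pm2\Lambda_{T+})\,F\,dt\to0$ as $T\to\infty$, for every $F\in L_1(E)$.*

(d) *$\Lambda_T(x)=A(T)+o(1)$. In Case I, $\Lambda_T(z)=T\sqrt{c^2-z^2}$.*

The function $\Lambda_T$ is explicit in Case II as well; see (5.1).

## 3. Minimax risks

Let $T=\sqrt{\log n}$. In Cases I and II, take $D\in\mathcal D$ and $a\in\Omega_T$ with $D(a)\ne0$, and define

$$\hat q(a)=\frac1n\sum_{i=1}^n\frac{k_a(X_i)}{w(X_i)},\qquad k_a(t)=\frac{e^{\Lambda_T(a)}}{D(a)}\cdot\frac{\operatorname{Im}(De^{-\Lambda_T})_+(t)}{\pi(t-a)}. \tag{3.1}$$

This has the form of the numerator in (1.2), but the kernel is supported on the observed set. Its normalized error is

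$$Z(a)=\sqrt n\,e^{-\Lambda_T(a)}\{\hat q(a)-q(a)\}.$$

**LEMMA 3.1.** *Under Assumptions A and B, in Case I or II, fix $D\in\mathcal D$. Uniformly over $f\in\mathcal F_0$ and over $a$ in a bounded subset of $\Omega$ with $D(a)\neq0$,*

$$\mathbb E|Z(a)|^2\le\frac C{|D(a)|^2\operatorname{dist}(a,E)},\qquad \mathbb EZ(x)^2=V(D,q)+o(1).$$

The main result concerns two-sided truncation. For $x=0$ in Case I, $t_\psi=c/\cos\psi$. All suprema below are over $f\in\mathcal F_0$, and all are finite and positive.

**THEOREM 3.1.** *Suppose that Assumptions A and B hold with $E=\{|t|\ge c\}$. Let $r_n^2=n^{-1}e^{2cT}$ and*

$$S=S_0=\exp\Big\{\frac1\pi\int_0^\pi\log\frac{f(c/\cos\psi)}{\mu\,w(c/\cos\psi)}\,d\psi\Big\}.$$

*Then, as $n\to\infty$,*

$$\rho_n(\nu)\sim\frac{r_n^2}{2T}\sup S,\qquad \rho_n(\mu)\sim\frac{r_n^2}{2T}\sup\mu^4S,$$

$$\rho_n(f(0))\sim\frac{r_n^2}{4\pi c}\sup\mu^2S,\qquad \rho_n(f(a))\sim\frac{r_n^2}{2T}\sup f(a)^2\mu^2S\quad\text{for each real }a\ne0,$$

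*and the minimax integrated risk is*

$$\rho_n(f)\sim\frac{r_n^2}{4\sqrt{\pi cT}}\sup\mu^2S.$$

The next theorem concerns $q=f/\mu$, the continuation of the observed histogram into the unobserved region.

**THEOREM 3.2.** *Suppose that Assumptions A and B hold in Case I or II, and let $x\notin E$ be real. With $A(T)$ as in (2.4),*

$$\rho_n(q(x))\sim\frac{\lambda}{2\pi}\,\frac{e^{2A(T)}}n\,\sup S_x .$$

*Remark 3.1.* In both theorems the upper bound uses (3.1), with $D$ chosen from a finite list by means of the first $\lceil\sqrt n\rceil$ observations. In Theorem 3.1, $\nu$ is estimated by $\hat\nu_n+\int_{-c}^c\hat q$. For every $\epsilon>0$ a suitable list comes within a factor $1+\epsilon$ of the minimax risk. Letting $\epsilon\to0$ slowly gives an asymptotically minimax sequence.

*Remark 3.2.* The law of $c/\cos\psi$ for uniform $\psi$ has the density $\omega$ of (1.4). Since $\omega(c/\cos\psi)=\cos^2\psi/(\pi c\sin\psi)$ has geometric mean $1/(2\pi c)$, the weight $w=1_E$ gives

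$$S=(2\pi c)^{-1}\exp\Big\{-\int\omega\log(\omega/g)\Big\}.$$

This proves (1.4). Thus the hardest sampling densities for $\nu$ are those closest to harmonic measure in Kullback–Leibler divergence.

*Remark 3.3.* Theorem 3.1 does not require knowledge of the selection rule for insignificant results. If that rule is unknown, one discards the observations in $(-c,c)$ and lets $n$ be the number retained. Signs are not needed for $\nu$ and $\mu$ either, when $w$ is even and $\mathcal F_0=\mathcal F$. Attaching random signs to the $|X_i|$ produces a sample from the symmetrization of $f$, which has the same $\mu$.

*Remark 3.4.* In Case II, $\rho_n(\mu)$ does not tend to zero. For $f\in\mathcal F_0$ and small $\epsilon$, the densities $(1-\epsilon)f+\epsilon\phi(\cdot+j)$ belong to $\mathcal F_0$. As $j\to\infty$, their sampling densities converge to $g$ in $L_1$, while their normalizing constants converge to $(1-\epsilon)\mu$. This is why Theorem 3.2 is stated for $q$.

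*Remark 3.5.* By Lemma 2.1, $S_x$ is an infimum of continuous functions of $f$. Hence, as $\mathcal F_0$ shrinks through balls to $f_0$, each supremum converges to its value at $f_0$, and the theorems also give local minimax constants. If $f_0$ has Gaussian tails, then $S_x=0$ at $f_0$. The local constant is then zero, and we do not identify the smaller order of risk under such a tail restriction. Since $T$ grows very slowly, the limits should not be read as numerical approximations for moderate $n$.

We finally return to the setting of Wu and Mao (1996), where $w$ is positive and may jump at the point of interest. Let $w_\pm=w(x_\pm)$, and put

$$L=\frac{w_--w_+}{\log w_--\log w_+},\qquad \alpha=\frac1{2\pi}\log\frac{w_-}{w_+},$$

with $L=w_+$ if the limits agree. Let $w_0(t)=w_+$ for $t>0$ and $w_0(t)=w_-$ for $t\le0$. Define

$$K_{opt}=w_0F_0,\qquad F_0(t)=\frac1{\pi\sqrt{w_+w_-}}\int_0^1\cos\Big(vt-\alpha\log\frac{1+v}{1-v}\Big)dv. \tag{3.2}$$

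**THEOREM 3.3.** *Suppose that Assumptions A and B hold with $E=\mathbb R$, and that $w$ has one-sided limits at $x$. Then*

$$\rho_n(f(x))\sim\frac{\sqrt{\log n}}{\pi Ln}\,\sup f(x)\mu ,$$

*and this risk is attained by (1.2) with $K=K_{opt}$ and $h_n=1/\sqrt{\log n}$.*

*Remark 3.6.* The quantity $\sup f(x)\mu$ is the analogue of $p_0\mu_0$ in Wu and Mao (1996). Their effective weight is the arithmetic mean of $w_+$ and $w_-$; for normal mixtures it is the logarithmic mean. The function $F_0$ is a section of the confluent hypergeometric kernel that Foulquié Moreno *et al.* (2011) found for orthogonal polynomials whose weight has a jump. The logarithmic mean appears in their work as well.

## 4. Comparison of kernels

In Case I with $x=0$, the kernel (3.1) is, for $t>c$,

$$k_0(t)=\frac{e^{cT}|D_+(t)|}{\pi t}\,\sin\big(T\sqrt{t^2-c^2}+\arg D_+(t)\big).$$

Its frequency increases without bound near the significance threshold, and its amplitude does not decrease on a shrinking bandwidth scale. The polynomial $D$ affects only the constant in the risk. By Lemmas 2.1 and 3.1, its efficiency at a heavy $f$ is $\lambda S_x/(2\pi V(D,q))$. By the proof of Lemma 2.1, this is the geometric mean of $(q/w)\sin\psi$ divided by the arithmetic mean of $|D|^2(q/w)\sin\psi$. An efficient $D$ therefore makes the last function nearly constant.

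In Case III the natural competitor of $K_{opt}$ is the symmetric kernel $\sin t/(\pi t)$, with the same bandwidth. The proof of Theorem 3.3 gives its maximal risk, with $L$ replaced by the harmonic mean of $w_+$ and $w_-$. For $\beta=w_-/w_+$, its relative efficiency is $2\beta\log\beta/(\beta^2-1)$. Table 1 shows that the loss is substantial at a large jump.

Table 1. Relative efficiency at a jump of the weight function.

| $\beta$ | 0.1 | 0.5 | 1.0 | 5.0 |
|---|---|---|---|---|
| $K_{opt}$ | 1.000 | 1.000 | 1.000 | 1.000 |
| $\sin t/(\pi t)$ | 0.465 | 0.924 | 1.000 | 0.671 |

## 5. Proofs

We first prove the lemmas already stated. Three further lemmas then supply the choice of kernel, the least favorable perturbations and the information bound.

**PROOF OF LEMMA 2.1.** Szegő's theorem (Grenander and Szegő (1958), Chapter 3) states that, for integrable $W\ge0$,

$$\inf_{P(0)=1}\frac1{2\pi}\int_{-\pi}^\pi|P(e^{i\psi})|^2W\,d\psi=\exp\Big\{\frac1{2\pi}\int_{-\pi}^\pi\log W\,d\psi\Big\},$$

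where the infimum is over polynomials. For even $W$, real coefficients suffice. With $u=e^{i\psi}$ we have $|dt_\psi|=|1-u^2|\,d\psi/(\lambda|b|^2)$ and $|t_\psi-x|=1/(\lambda|b|)$. Hence

$$V=\frac\lambda{2\pi}\cdot\frac1\pi\int_0^\pi|P|^2|b|^{16}|1-u^2|\frac qw\,d\psi,\qquad I=\frac{2\pi}\lambda\cdot\frac1\pi\int_0^\pi|P|^2|b|^{14}|1-u^2|\frac wq\,d\psi .$$

Under the stated hypotheses both weights are bounded. By Jensen's formula, $\log|b|$ and $\log|1-u^2|$ have mean zero. Both identities follow. □

**PROOF OF LEMMA 2.2.** *Case I.* Let $s(z)=\sqrt{c^2-z^2}$, with $\operatorname{Re}s>0$ on $\Omega$. Take $\Lambda_T=Ts$, $U_T=T\operatorname{Re}s$ and $\Omega_T=\Omega\cap\{|y|<T\}$, so that $\Gamma_T=\{|y|=T\}$.

The function $U_T$ is nonnegative, harmonic off $E$ and zero on $E$, so it is subharmonic. Substituting $z=c\sin\vartheta$ gives $|y|\le\operatorname{Re}s\le\sqrt{c^2+y^2}$, which implies (a). Part (b) follows from $|s'|\le1+c|z^2-c^2|^{-1/2}$, and (d) is immediate.

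*Case II.* For $\operatorname{Re}p>0$ define

$$\zeta(p)=\frac2\pi\Big(p\arctan\frac1p-1\Big),\qquad \Psi(p)=\frac1\pi\Big((1-p^2)\arctan\frac1p+p\Big).$$

Then $\Psi'=-p\zeta'$ and $\zeta(p)=-\frac2\pi\int_0^1v^2(p^2+v^2)^{-1}dv$. So $\zeta$ maps the first quadrant into the upper half-plane. It extends continuously, as a map into the Riemann sphere, to the boundary of the quadrant, where it behaves as follows.

- On $p>0$, $\zeta$ increases from $-2/\pi$ to $0$.
- At $p=iv$ with $v>1$, $\zeta=\frac2\pi(v\operatorname{artanh}v^{-1}-1)$, which decreases from $\infty$ to $0$. Here $\operatorname{Re}\Psi=0$.
- At $p=iv$ with $0\le v<1$, $\zeta=\frac2\pi(v\operatorname{artanh}v-1)+iv$. Here $\operatorname{Re}\Psi=(1+v^2)/2$.

The boundary is thus mapped one-to-one onto a Jordan curve. Apply the boundary correspondence principle to the bounded function $1/(\zeta+i)$, and then reflect. It follows that $\zeta$ maps the right half-plane conformally onto

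$$\Omega^*=\Big\{|y|<1,\ \operatorname{Re}z>\tfrac2\pi(y\operatorname{artanh}y-1)\Big\}\setminus[0,\infty).$$

Let $\Gamma^*$ be the curved part of its boundary. Its distance from $0$ exceeds $1/3$, and $\int_{\Gamma^*}|z|^{-2}|dz|<\infty$.

Put $\Lambda=\Psi\circ\zeta^{-1}$. Let $U$ equal $\operatorname{Re}\Lambda$ on $\Omega^*$, zero on $[0,\infty)$, and $\eta_1(y)$ elsewhere. The boundary values above show that $U$ is continuous.

Since $\Lambda'=-p$, we have $\nabla U=(-\operatorname{Re}p,\operatorname{Im}p)$ on $\Omega^*$. On $\Gamma^*$ this equals $(0,y)=\nabla\eta_1$. So $U$ is $C^1$ off the slit and has nonnegative Laplacian on both sides of $\Gamma^*$. It is therefore subharmonic off the slit.

The formula for the gradient also shows that $U$ is nonincreasing in $\operatorname{Re}z$ and nondecreasing in $|y|$. Hence $0\le U\le\eta_1(y)$. In particular, the submean inequality holds on the slit as well.

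Expanding $\zeta$ and $\Psi$ in powers of $1/p$ gives

$$\zeta=-\frac2{3\pi}\Big(p^{-2}-\frac35p^{-4}+\cdots\Big),\qquad \Psi=\frac4{3\pi}\Big(p^{-1}-\frac25p^{-3}+\cdots\Big).$$

Thus, near $z=0$, $\Lambda$ is an odd analytic function of $s=\sqrt{-z}$, with

$$\Lambda=\sqrt{\frac8{3\pi}}\,\Big(s-\frac{3\pi}{20}s^3+O(s^5)\Big).$$

Also $|\nabla U|\le C(1+|z|^{-1/2})$ off the slit, because $\zeta(p)\to0$ as $p\to\infty$. Now set

$$\Lambda_T(z)=T^2\Lambda\Big(\frac{z-c}T\Big),\qquad U_T(z)=T^2U\Big(\frac{z-c}T\Big), \tag{5.1}$$

with $\Omega_T=c+T\Omega^*$ and $\Gamma_T=c+T\Gamma^*$. Parts (a), (b) and (d) follow by scaling.

*Part (c).* In both cases $\Lambda_{T+}=i\sigma_T$ with $\sigma_T$ real. On compact subintervals of the interior of $E$, the formulas above give $|\sigma_T'|\ge T^\gamma/C$ and $|\sigma_T''|\le CT^\gamma$, where $\gamma=1$ in Case I and $\gamma=3/2$ in Case II. Integration by parts proves (c) for smooth $F$ with compact support in the interior of $E$. Such functions are dense in $L_1(E)$. □

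**PROOF OF LEMMA 3.1.** Put $Q=\operatorname{Im}(De^{-\Lambda_T})_+$. Apply Cauchy's formula on $\Omega_T$ to $qDe^{-\Lambda_T}$, which tends to zero at infinity there. Its boundary values on the two sides of $E$ are complex conjugates. Therefore

$$q(a)D(a)e^{-\Lambda_T(a)}=\frac1\pi\int_E\frac{qQ}{t-a}\,dt+\frac1{2\pi i}\int_{\Gamma_T}\frac{qDe^{-\Lambda_T}}{z-a}\,dz .$$

The first term on the right is $D(a)e^{-\Lambda_T(a)}\mathbb E\hat q(a)$. On $\Gamma_T$, (2.1) and Lemma 2.2(a) give $|qe^{-\Lambda_T}|\le Be^{-T^2/2}=B/\sqrt n$. Hence

$$|\mathbb EZ(a)|\le \frac{C}{T|D(a)|}.$$

The variance of $Z(a)$ is at most

$$\frac1{\pi^2|D(a)|^2}\int_E\frac{Q^2q}{|t-a|^2w}\,dt. \tag{5.2}$$

Since $Q$ and $q/w$ are bounded, the first assertion follows.

At $a=x$, the variance differs from (5.2) by $e^{-2\Lambda_T(x)}(\mathbb E\hat q(x))^2=o(1)$. Moreover,

$$Q^2=\tfrac12|D_+|^2-\tfrac12\operatorname{Re}(D^2e^{-2\Lambda_T})_+ .$$

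The first term contributes $V(D,q)$. By (2.1) and the Arzelà–Ascoli theorem, the functions $D_+^2q/((t-x)^2w)$, $f\in\mathcal F_0$, form a relatively compact subset of $L_1(E)$. By Lemma 2.2(c), the second term therefore contributes $o(1)$, uniformly in $f$. □

In what follows, $\ell(f)$ denotes one of the multipliers $1$, $\mu^2$, $\mu^4$ and $f(a)^2\mu^2$.

**LEMMA 5.1.** *In Case I or II, let $\epsilon_0>0$. There are a finite set $\mathcal D_0\subset\mathcal D$ and a choice $\hat D\in\mathcal D_0$, based on the first $n_0=\lceil\sqrt n\rceil$ observations, with the following property. If (3.1) is computed with $\hat D$ as an average over the remaining observations, then*

$$\limsup_{n\to\infty}\ \sup_{\mathcal F_0}\ \ell(f)\,\mathbb EZ(x)^2\le\frac\lambda{2\pi}\sup_{\mathcal F_0}\ell S_x+\epsilon_0 .$$

**PROOF.** Fix a small $\epsilon>0$. The functions $q_\epsilon$, $f\in\mathcal F_0$, have a common Lipschitz constant and lie between a fixed positive multiple of $(1+t^2)^{-1}$ and $B$. Their closure under locally uniform convergence is compact. By dominated convergence, $S_x$ and each $V(D,\cdot)$ are continuous on it.

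By Lemma 2.1, the open sets $\{V(D,\cdot)<\lambda S_x/(2\pi)+\epsilon\}$ cover this compact set. Let $\mathcal D_0$ index a finite subcover. Then (2.2) gives

$$\ell(f)\min_{\mathcal D_0}V(D,q)\le\frac{\ell(f_\epsilon)+C\epsilon}{1-C\epsilon}\Big(\frac\lambda{2\pi}S_x(q_\epsilon)+\epsilon\Big)\le\frac\lambda{2\pi}\sup_{\mathcal F_0}\ell S_x+C\epsilon,$$

where $C$ does not depend on $\epsilon$.

The quantity $V(D,q)$ is the expectation of the bounded function $|D_+|^2/(2\pi^2(t-x)^2w^2)$ of one observation. Let $\hat D$ minimize its sample mean over the first $n_0$ observations. Then $\mathbb EV(\hat D,q)\le\min_{\mathcal D_0}V(D,q)+O(n_0^{-1/2})$. Apply Lemma 3.1 conditionally on these observations; its proof is unaffected because $(n-n_0)/n\to1$. Finally, take $\epsilon$ small. □

**LEMMA 5.2.** *In Case I or II, let $H\in\mathcal D$. There are entire functions $\Delta_T$, real on $\mathbb R$, such that as $T\to\infty$:*

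(a) *$|\Delta_T(z)|\le C(1+|z|)^{-2}\exp\{U_T(z)+4|y|/T\}$;*

(b) *$\Delta_T(a)=e^{\Lambda_T(a)}(H(a)+o(1))$, uniformly for real $a$ near $x$;*

(c) *$\int w\Delta_T^2/q\to I(H,q)$ for every heavy $f$.*

**PROOF.** Let $\chi_0$ be a fixed smooth real function that vanishes near $x$ and equals $1$ outside a compact subset of the disc in Lemma 2.2(b). Let $\chi_T(z)=\chi(z/T)$, where $\chi$ is smooth and real, equals $1$ on $|z|\le1/10$, and vanishes for $|z|\ge1/5$. Regarding $H$ as a polynomial in $u$, put

$$G=\chi_T\big\{e^{\Lambda_T}H(u)+\chi_0\,e^{-\Lambda_T}H(1/u)\big\}.$$

Passing from one side of $E$ to the other replaces $\Lambda_T$ by $-\Lambda_T$ and $u$ by $1/u$. The expression in braces is therefore continuous across $E$, and by Morera's theorem it is analytic there. So $G$ is smooth and compactly supported.

We have $b(1/u)=b(u)/u^2$, and $|u|$ is bounded below on the support of $\chi_0$. Hence

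$$|G|\le C(1+|z|)^{-8}e^{U_T},\qquad |\bar\partial G|\le CT^{-9}e^{U_T}.$$

For the second bound, $\bar\partial\chi_T$ is $O(1/T)$ and is supported where $|z|\ge T/10$. The term involving $\bar\partial\chi_0$ is $O(e^{-U_T})$ and is supported where $U_T\ge T/C$.

We use Hörmander (1990), Theorem 4.4.2. For subharmonic $U_T$, it provides a solution $v$ of $\bar\partial v=\bar\partial G$ such that

$$\int_{\mathbb C}|v|^2e^{-2U_T}(1+|z|^2)^{-2}\le\int_{\mathbb C}|\bar\partial G|^2e^{-2U_T}.$$

The right side is at most $CT^{-16}$. The function $G-v$ is entire, so $v$ is smooth. The Cauchy–Pompeiu formula, averaged over radii, gives

$$|v(z)|\le C\big(r^{-1}\|v\|_{L_2}+r\sup|\bar\partial v|\big),$$

where the norm and the supremum are taken over the disc of radius $r$ about $z$. With $r=T^{-3}$, Lemma 2.2(b) yields

$$|v(z)|\le CT^{-5}(1+|z|)^2e^{U_T(z)} .$$

Let $\varsigma(z)=\{\sin(z/T)/(z/T)\}^4$. Then $\varsigma\to1$ locally uniformly, and $|\varsigma(z)|\le C(1+|z|/T)^{-4}e^{4|y|/T}$. Consequently

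$$|\varsigma v|\le CT^{-1}(1+|z|)^{-2}e^{U_T+4|y|/T}.$$

Set $\Delta=\varsigma(G-v)$ and $\Delta_T(z)=\frac12\{\Delta(z)+\overline{\Delta(\bar z)}\}$. Since $G$ is real on $\mathbb R$, parts (a) and (b) follow.

At each $t\in E$ we also have $\Delta_T(t)=2\operatorname{Re}(e^{\Lambda_T}H)_+(t)+o(1)$. For heavy $f$, part (a) bounds $w\Delta_T^2/q$ by $C(1+t^2)^{-1}$. Dominated convergence and Lemma 2.2(c) now give (c). □

From here on $T=\sqrt{\log n}$ again. For the lower bounds we use the slightly smaller parameter

$$T'=(\log n-4\log\log n)^{1/2}.$$

It satisfies $e^{T'^2/2}=\sqrt n/T^4$ and $T-T'=O(\log\log n/T)$. In particular, $A(T)-A(T')\to0$ in both cases of (2.4).

**LEMMA 5.3.** *In any of the three cases, let $f\in\mathcal F_0$ be heavy. Let $\Delta_n$ be entire and real on $\mathbb R$, and suppose that*

$$|\Delta_n(z)|\le CT(1+|z|)^{-2}e^{\eta_{T'}(y)+4|y|/T'},\qquad \int w\Delta_n^2/q\to I\in(0,\infty).$$

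*Then $j_n=\int w\Delta_n$ is bounded, and $\liminf n\rho_n(\theta)/\|d_n\|^2\ge1/I$ for each of the following pairs, provided $d_n\ne0$:*

$$\begin{array}{ll}\theta=q(a):& d_n=\Delta_n(a)-j_nq(a);\\ \theta=\nu:& d_n=\int\Delta_n-j_n\nu;\\ \theta=\mu:& d_n=-\mu^2(\int\Delta_n-j_n\nu);\\ \theta=f(a):& d_n=\mu(\Delta_n(a)-f(a)\int\Delta_n);\\ \theta=f:& d_n=\mu(\Delta_n-f\int\Delta_n).\end{array}$$

**PROOF.** Since $\int wq=1$, the Cauchy–Schwarz inequality shows that $j_n$ is bounded. Define the real function

$$\gamma_n(t)=\int\Delta_n(t+iy)\phi(y)\,dy .$$

The mean value property of $\Delta_n$, averaged against a circular normal density, gives $\phi*\gamma_n=\Delta_n$. By the definition of $\eta_{T'}$,

$$|\gamma_n(t)|\le CT^2e^{T'^2/2}(1+t^2)^{-1}=o(\sqrt n)(1+t^2)^{-1}. \tag{5.3}$$

Fix $R>0$. For $|\tau|\le R$ let

$$q_\tau=q+\tau n^{-1/2}(\Delta_n-j_nq).$$

Since $f$ is heavy, (5.3) shows that, for large $n$, $q_\tau$ is the convolution of $\phi$ with a finite positive measure. It also shows that $q_\tau/q\to1$ uniformly on $\mathbb R$ and in $\tau$. Hence $f_\tau=q_\tau/\int q_\tau$ belongs to $\mathcal F_0$ for large $n$. Its sampling density is $wq_\tau$, because $\int wq_\tau=1$. The Fisher information of the whole sample is

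$$\int\frac{w(\Delta_n-j_nq)^2}{q_\tau}=(1+o(1))\Big(\int\frac{w\Delta_n^2}q-j_n^2\Big)\le I+o(1).$$

The van Trees inequality (Gill and Levit (1995)) bounds the Bayes risk for $\tau$ from below by the reciprocal of the sum of the expected Fisher information and the information of the prior. The prior $R^{-1}\cos^2(\pi\tau/2R)$ has information $\pi^2/R^2$. Thus every estimate $\hat\tau$ satisfies

$$\sup_{|\tau|\le R}\mathbb E(\hat\tau-\tau)^2\ge\frac1{I+\pi^2/R^2+o(1)}.$$

For each listed target, direct substitution gives $\theta(f_\tau)=\theta(f)+(\tau+o(1))d_n/\sqrt n$, uniformly in $\tau$. Given an estimate $\hat\theta$, put $\hat\tau=\sqrt n\langle\hat\theta-\theta(f),d_n\rangle/\|d_n\|^2$. Then

$$|\hat\tau-\tau|\le\sqrt n\,\|\hat\theta-\theta(f_\tau)\|/\|d_n\|+o(1).$$

Let $n\to\infty$ and then $R\to\infty$. □

**PROOF OF THEOREM 3.2.** The upper bound is Lemma 5.1 with $\ell=1$, together with Lemma 2.2(d).

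For the lower bound, take a heavy $f\in\mathcal F_0$ and $H\in\mathcal D$. Let $\Delta_n=\Delta_{T'}$ be given by Lemma 5.2. By Lemma 2.2(a), Lemma 5.3 applies, with $d_n\sim e^{A(T')}\sim e^{A(T)}$. Hence

$$\liminf ne^{-2A(T)}\rho_n(q(x))\ge1/I(H,q).$$

By Lemma 2.1, the supremum of the right side over $H$ is $\lambda S_x(q)/(2\pi)$. By (2.2), the supremum of $S_x$ over the heavy members of $\mathcal F_0$ equals its supremum over $\mathcal F_0$. □

**PROOF OF THEOREM 3.1.** Take $x=0$, so that $\lambda/(2\pi)=1/(4\pi c)$ and $b=1+u^2$. On $(-c,c)$ write $s(a)=\sqrt{c^2-a^2}$. Laplace's method gives, for any $0<\delta\le c$,

$$\int_{-\delta}^\delta e^{Ts}\sim e^{cT}\sqrt{2\pi c/T},\qquad \int_{-\delta}^\delta e^{2Ts}\sim e^{2cT}\sqrt{\pi c/T}. \tag{5.4}$$

*Lower bounds.* Choose $f$, $H$ and $\Delta_n$ as in the preceding proof. Lemma 5.2(a), (b) and (5.4) give

$$\Delta_n(0)\sim e^{cT},\qquad \int\Delta_n\sim e^{cT}\sqrt{2\pi c/T},\qquad \|\Delta_n\|_2^2\sim e^{2cT}\sqrt{\pi c/T}.$$

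They also give $\Delta_n(a)=o(e^{cT}/\sqrt T)$ for each $a\ne0$. For the targets $\nu$, $\mu$, $f(a)$, $f(0)$ and $f$, it follows that $\|d_n\|^2/(nr_n^2)$ is asymptotic to, respectively,

$$\frac{2\pi c}T,\qquad \mu^4\frac{2\pi c}T,\qquad f(a)^2\mu^2\frac{2\pi c}T,\qquad \mu^2,\qquad \mu^2\sqrt{\frac{\pi c}T}. \tag{5.5}$$

Apply Lemma 5.3 and use $\sup_H1/I(H,q)=S/(4\pi c)$. By (2.2), restricting to heavy $f$ does not change $\sup\ell S$. This gives the five lower bounds.

*Upper bounds.* Take $\mathcal D_0$ and $\hat D$ from Lemma 5.1, with the multiplier $\ell$ that belongs to the target. All averages below use the last $n-n_0$ observations, and all estimates of error are uniform over $\mathcal F_0$. Choose $\delta\in(0,c/4)$ such that every $D\in\mathcal D_0$ satisfies $|D|\ge1/2$ on the complex disc $|a|\le2\delta$. We define $\hat q$ on four regions.

(i) For $|a|\le\delta$ use (3.1) with $\hat D$, and put $\xi=Z(0)$. The function $Z$ is analytic on $|a|\le2\delta$, and $\mathbb E|Z(a)|^2\le C$ there by Lemma 3.1. Cauchy's estimate gives $\mathbb E\sup_{|a|\le\delta}|Z'(a)|^2\le C$. Therefore

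$$\hat q(a)-q(a)=n^{-1/2}e^{Ts(a)}\{\xi+O(|a|\sup|Z'|)\}.$$

(ii) For $\delta<|a|\le c-1/n$ use (3.1) with $D=b^8$, which is at least $1$ on $(-c,c)$. By Lemma 3.1,

$$\mathbb E(\hat q(a)-q(a))^2\le\frac{Ce^{2Ts(\delta)}}{n(c-|a|)} .$$

(iii) For $c-1/n<|a|<c$ put $\hat q=0$.

(iv) Divide $E$ into intervals $J$ of unit length, and let $N=\lceil\log n\rceil$. On each $J$ expand $q$ in the first $N$ orthonormal Legendre polynomials $P_{J,k}$, which satisfy $\sum_kP_{J,k}^2\le N^2$. Estimate each coefficient by the sample mean of $1_JP_{J,k}/w$. The integrated variance over all of $E$ is at most $CN^2/n$.

For the bias in (iv), the Fourier transform of $q$ is bounded by $Be^{-v^2/2}$, so $\|q^{(N)}\|_2^2\le B^2N!$. The Taylor polynomial of degree $N-1$ on $J$ has uniform error at most $\|q^{(N)}\|_{L_2(J)}/(N-1)!$. The squares of these errors sum to at most $B^2N^2/N!=o(1/n)$. Hence the integrated risk on $E$ is $O(N^2/n)$. The supremum of a polynomial of degree less than $N$ on $J$ is at most $N$ times its $L_2(J)$ norm, so the pointwise risk on $E$ is $O(N^4/n)$.

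Now put $\hat\nu=\hat\nu_n+\int_{-c}^c\hat q$. Here $\hat\nu_n$ is unbiased for $\int_Eq$ and has variance $O(1/n)$. The factor $e^{cT}$ exceeds both $e^{Ts(\delta)}$ and $1$ by more than any power of $\log n$. So (i)–(iv), (5.4) and Minkowski's inequality give

$$\hat\nu-\nu=r_n\sqrt{2\pi c/T}\,(\xi+o(1)),\qquad \|\hat q-q\|_2=r_n(\pi c/T)^{1/4}(|\xi|+o(1)),$$

$$\hat q(0)-q(0)=r_n\xi,\qquad \hat q(a)-q(a)=o(r_n/\sqrt T)\quad(a\ne0),$$

where the remainders are understood in mean square.

Given $\hat D$, the estimate $\hat\nu$ is an average of independent terms bounded by $Ce^{cT}\log n$, and its bias is $O(r_n)$. By Hoeffding's inequality, $|\hat\nu-\nu|\le n^{-1/4}$ outside an event of probability $o(1/n)$. When this bound holds,

$$\frac1{\hat\nu}-\mu=-(1+o(1))\mu^2(\hat\nu-\nu),\qquad \frac{\hat q}{\hat\nu}-f=(1+o(1))\mu\{(\hat q-q)-f(\hat\nu-\nu)\}.$$

Project $1/\hat\nu$ onto $[0,M]$, $\hat q(a)/\hat\nu$ onto $[0,1]$, and $\hat q/\hat\nu$ onto the unit ball of $L_2$, using zero if $\hat\nu=0$. These projections do not increase the errors, and they make the contribution of the exceptional event $o(1/n)$.

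Each risk is therefore at most $r_n^2(\mathbb E\xi^2+o(1))$ times the corresponding quantity in (5.5), apart from a uniformly smaller remainder. Apply Lemma 5.1 and let $\epsilon_0\to0$. □

**PROOF OF THEOREM 3.3.** Write $\widetilde F(v)=\int F(t)e^{ivt}dt$. By (3.2),

$$\widetilde F_0(v)=(w_+w_-)^{-1/2}\Big(\frac{1+v}{1-v}\Big)^{i\alpha}\quad\text{on }(-1,1),$$

and $\widetilde F_0=0$ elsewhere. In particular $K_{opt}$ is bounded and square integrable. We first show that

$$\widetilde K_{opt}=1\ \text{ on }(-1,1),\qquad \int w_0F_0^2=F_0(0)=\frac1{\pi L}. \tag{5.6}$$

This is clear if $w_+=w_-$, so assume otherwise. The function $Y(z)=\{(z+1)/(z-1)\}^{i\alpha}$ is bounded and analytic off $[-1,1]$, and equals $1+2i\alpha/z+O(z^{-2})$ at infinity. Its boundary values $Y_\pm$ from above and below satisfy $Y_+-Y_-=(w_--w_+)\widetilde F_0$ on $\mathbb R$, and $w_+Y_+=w_-Y_-$ on $(-1,1)$.

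By the Paley–Wiener theorem, $Y_+-1$ and $Y_--1$ are the transforms of square integrable functions supported on $t>0$ and $t<0$, respectively. Hence

$$(w_--w_+)\widetilde K_{opt}=w_+(Y_+-1)-w_-(Y_--1),$$

which equals $w_--w_+$ on $(-1,1)$. The residue at infinity gives $\int(Y_+-Y_-)=4\pi\alpha$, so $F_0(0)=2\alpha/(w_--w_+)=1/(\pi L)$. Parseval's identity gives $\int K_{opt}F_0=F_0(0)$. This proves (5.6).

*Upper bound.* Let $\hat q(x)=\hat\nu_n\hat f_n(x)$, with $K=K_{opt}$ and $h_n=1/T$. By Parseval's identity, (5.6) and the Cauchy–Schwarz inequality, its bias is at most

$$B\int_{|v|>T}\big(1+|\widetilde K(v/T)|\big)e^{-v^2/2}\,dv=O(n^{-1/2}).$$

By (2.1) and dominated convergence, its variance is, uniformly in $f$,

$$\frac Tn\Big\{q(x)\int\frac{K^2}{w_0}+o(1)\Big\}=\frac Tn\Big\{\frac{q(x)}{\pi L}+o(1)\Big\}.$$

We have $\hat f_n(x)-f(x)=\{(\hat q(x)-q(x))-f(x)(\hat\nu_n-\nu)\}/\hat\nu_n$. Here $\hat\nu_n$ has mean $\nu$ and variance $O(1/n)$, and $|\hat f_n(x)|\le CT$. By Hoeffding's inequality, the event $|\hat\nu_n-\nu|>n^{-1/4}$ contributes $o(1/n)$ to the risk. The risk is therefore $(T/n)\{f(x)\mu/(\pi L)+o(1)\}$, uniformly in $f$.

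*Lower bound.* Let $f\in\mathcal F_0$ be heavy. Let $F$ be real on $\mathbb R$, with $F(0)\ne0$ and with $\widetilde F$ smooth and compactly supported in $(-1,1)$. Put

$$\Delta_n(z)=\sqrt{T'}\,F(T'(z-x)).$$

Since $|F(z)|\le C(1+|z|)^{-2}e^{|y|}$ and $T'|y|\le\eta_{T'}(y)$, the growth condition of Lemma 5.3 holds. Also $\int\Delta_n\to0$, and dominated convergence gives $\int w\Delta_n^2/q\to\int w_0F^2/q(x)$. Lemma 5.3 yields

$$\liminf\frac nT\,\rho_n(f(x))\ge f(x)\mu\,\frac{F(0)^2}{\int w_0F^2}.$$

Let $\widetilde F\to\widetilde F_0$ in $L_2(-1,1)$. By (5.6), the last ratio tends to $1/(\pi L)$. Taking the supremum over heavy $f$ and using (2.2) completes the proof. □

## REFERENCES

Aizenberg, L. (1993). *Carleman's Formulas in Complex Analysis*, Kluwer, Dordrecht.

Andrews, I. and Kasy, M. (2019). Identification of and correction for publication bias, *Amer. Econ. Rev.*, **109**, 2766–2794.

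Bartoš, F. and Schimmack, U. (2022). Z-curve 2.0: Estimating replication rates and discovery rates, *Meta-Psychology*, **6**.

Batenkov, D., Demanet, L. and Mhaskar, H. N. (2019). Stable soft extrapolation of entire functions, *Inverse Problems*, **35**, 015011.

Belitser, E. (1998). Efficient estimation of analytic density under random censorship, *Bernoulli*, **4**, 519–543.

Chen, H., Guan, J., van Zwet, E. and Ignatiadis, N. (2026). Empirical Bayes learning from selectively reported confidence intervals, arXiv:2512.13622.

Daskalakis, C., Kontonis, V., Tzamos, C. and Zampetakis, M. (2021). A statistical Taylor theorem and extrapolation of truncated densities, arXiv:2106.15908.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence III, *Ann. Statist.*, **19**, 668–701.

Efromovich, S. (2004). Density estimation for biased data, *Ann. Statist.*, **32**, 1137–1161.

Foulquié Moreno, A., Martínez-Finkelshtein, A. and Sousa, V. L. (2011). Asymptotics of orthogonal polynomials for a weight with a jump on $[-1,1]$, *Constr. Approx.*, **33**, 219–263.

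Fuchs, W. H. J. (1964). On the eigenvalues of an integral equation arising in the theory of band-limited signals, *J. Math. Anal. Appl.*, **9**, 317–330.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli*, **1**, 59–79.

Golubev, G. K. and Levit, B. Y. (1996). Asymptotically efficient estimation for analytic distributions, *Math. Methods Statist.*, **5**, 357–368.

Grenander, U. and Szegő, G. (1958). *Toeplitz Forms and Their Applications*, University of California Press, Berkeley.

Hedges, L. V. (1992). Modeling publication selection effects in meta-analysis, *Statist. Sci.*, **7**, 246–255.

Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd ed., North-Holland, Amsterdam.

Ibragimov, I. A. (2006). Estimation of analytic densities based on censored data, *J. Math. Sci.*, **133**, 1290–1297.

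Jones, M. C. (1991). Kernel density estimation for length biased data, *Biometrika*, **78**, 511–519.

Kim, A. K. H. (2014). Minimax bounds for estimation of normal mixtures, *Bernoulli*, **20**, 1802–1818.

Rosenthal, R. (1979). The file drawer problem and tolerance for null results, *Psychol. Bull.*, **86**, 638–641.

Tai, W. M. and Aragam, B. (2023). Learning mixtures of Gaussians with censored data, *Proc. Mach. Learn. Res.*, **202**, 33396–33415.

Widom, H. (1969). Extremal polynomials associated with a system of curves in the complex plane, *Adv. Math.*, **3**, 127–232.

Wu, C. O. and Mao, A. Q. (1996). Minimax kernels for density estimation with biased data, *Ann. Inst. Statist. Math.*, **48**, 451–467.
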